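# Exact Limits of Complex State Evolution for Delay–Doppler Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** State evolution for complex approximate message passing (AMP) with non-separable denoisers was recently established for i.i.d. Gaussian sensing matrices, with preamble detection in OTFS random access as the motivating application. In that application, the columns of the matrix are delay–Doppler shifts of a pool of preambles. This article determines when the scalar recursion survives this structure, for Gaussian preambles of length $n$, an arbitrary common pattern of shifts, and a number of columns proportional to $n$. For bounded deterministic signals and coordinatewise polynomial denoisers, state evolution is valid if and only if the pattern contains $o(n^2)$ three-term arithmetic progressions. For bounded signals with independent uniform phases, and a class of Lipschitz denoisers that includes the sparse group LASSO with growing groups, it is valid if and only if the pattern obeys an uncertainty principle. The two criteria differ, and each can be met with a bounded number of preambles. For rectangular windows, both reduce to a vanishing spread factor. Even that does not suffice for non-separable denoising of deterministic signals: an explicit signal makes the sparse group LASSO detect a constant fraction of idle preambles, where state evolution predicts a vanishing fraction. The positive results concern fixed iteration counts and deterministic Onsager coefficients.

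**Index Terms:** Approximate message passing, state evolution, OTFS, sparse group LASSO, arithmetic progressions, uncertainty principle.

## I. Introduction

Approximate message passing (AMP) is useful largely because its error can be predicted by a scalar recursion, called *state evolution* (SE). The recursion was proved for i.i.d. Gaussian matrices and separable denoisers in [1], and for non-separable denoisers in [2], [3]. Kunde, Mirri, Chamberland, and Paolini [4] extended it to complex non-separable denoisers and applied it to the sparse group LASSO (SGL).

Their motivation is preamble detection under orthogonal time frequency space (OTFS) modulation [5]. There, a group of columns consists of shifted copies of one preamble, so the matrix is far from i.i.d. It may contain only $O(n)$ independent variables. The extension of SE to such operators is left open in [4].

This article shows how far that extension can go when the preambles are Gaussian.

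1. For bounded deterministic signals and coordinatewise polynomial denoisers, the exact criterion is a count of arithmetic progressions in the shift pattern (Theorem 3). Too many progressions make the effective noise *improper* at the first iteration.
2. For the random-phase signals used in [4], and for phase-equivariant denoisers that include the SGL with growing groups, the exact criterion is a weaker uncertainty principle (Theorem 5). An identity valid at every $n$ gives the excess error of a linear denoiser.
3. For growing rectangular windows and a worst-case deterministic signal, SE fails for the SGL however small the spread factor is (Theorem 7).

The closest earlier work is the spectral universality theory of Dudeja, Sen, and Lu [6]. It treats real matrices with random column signs, and it assumes a bounded operator norm and entrywise control of all Gram powers to accuracy $N^{-1/2+\varepsilon}$. Our criteria are necessary as well as sufficient and require no rate. Theorem 5 needs no norm bound, and Theorem 3 needs no random signs. Section V shows that the criterion of Theorem 3 cannot be read from the limiting spectrum.

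Convolutional designs with many channels are treated in [7], and extreme singular values of time-frequency matrices in [8]. Non-separable AMP is known to be non-universal in general [9]. The scheme of diagram expansion followed by polynomial approximation comes from [10], [11]; see also [12]. The new work lies in evaluating the diagrams for non-commuting shifts, in removing the norm bound, and in the converses.

**Notations:** We write $\langle v,v'\rangle=v'^{\mathsf H}v$, and $Z$ denotes a standard circular Gaussian variable or vector. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ is the Schatten norm. The constant $C$ may change from line to line and never depends on $n$. "Bounded" means bounded uniformly in $n$ and in the coordinate.

## II. Motivation and Formulation

Let $\omega=e^{2\pi i/n}$. For $\lambda=(k,l)\in\mathbb Z_n^2$, the delay–Doppler shift on $\mathbb C^n$ is $(T_\lambda v)(s)=\omega^{l(s-k)}v(s-k)$. With $[\lambda,\lambda']=lk'-kl'$,

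$$
T_\lambda T_{\lambda'}=\omega^{lk'}T_{\lambda+\lambda'}=\omega^{[\lambda,\lambda']}T_{\lambda'}T_\lambda,\qquad \operatorname{tr}T_\lambda=n\,\mathbf 1\{\lambda=0\}.\tag{1}
$$

**Sensing Matrix:** Fix a *pattern* $\Lambda=\Lambda_n\subset\mathbb Z_n^2$ of size $S$, and draw independent preambles $p_1,\dots,p_G\sim\mathcal{CN}(0,I_n/n)$. The matrix $A$ has the $N=GS$ columns $T_\lambda p_g$, indexed by $j=(g,\lambda)$. This is an on-grid, Gaussian version of the model in [5]. The i.i.d. ensemble is the case $\Lambda=\{0\}$.

We assume only that $n/N\to\delta\in(0,\infty)$. Set
$$c=N/n,\qquad M=A^{\mathsf H}A,\qquad H(v)=\sum_{\lambda\in\Lambda}v_\lambda T_\lambda,$$
so that $Ax=\sum_gH(x_g)p_g$.

**Algorithm:** The observation is $y=Ax_0+w$, with $w\sim\mathcal{CN}(0,\sigma^2I_n)$ and $\sigma\ge0$ fixed. The matrix, signal, and noise are independent. Starting from $x^0=0$ and $z^{-1}=0$, AMP computes

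$$
z^t=y-Ax^t+b_tz^{t-1},\qquad r^t=x^t+A^{\mathsf H}z^t,\qquad x^{t+1}=\eta^t(r^t).\tag{2}
$$

The SE parameters are $\tau_0^2=\sigma^2+\|x_0\|^2/n$ and

$$
\tau_{t+1}^2=\sigma^2+\frac1n\mathbb E\|\eta^t(x_0+\tau_tZ)-x_0\|^2,\qquad
b_{t+1}=\frac{\mathbb E\langle\eta^t(x_0+\tau_tZ),Z\rangle}{n\tau_t}.\tag{3}
$$

By Stein's lemma, $b_{t+1}$ is the expected Wirtinger divergence divided by $n$. It is the deterministic form of the Onsager coefficient in [4], as used in [2]. We consider only instances with $\liminf_n\tau_t>0$ for every $t$. This is automatic if $\sigma>0$.

**Definition 1 (Validity of State Evolution).** SE is *valid* if, for every fixed $t$ and every array of test functions $\psi_j$ on $\mathbb C^2$,

$$
\frac1N\sum_j\Big(\psi_j(x_{0,j},r^t_j)-\mathbb E\psi_j(x_{0,j},x_{0,j}+\tau_tZ)\Big)\xrightarrow{\ \mathrm P\ }0.\tag{4}
$$

The test functions are required to be uniformly pseudo-Lipschitz: $|\psi_j(0)|\le C$ and $|\psi_j(v)-\psi_j(v')|\le C(1+|v|+|v'|)|v-v'|$.

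**Definition 2 (Pattern Statistics).** The progression count and additive energy of $\Lambda$ are

$$
\mathcal P(\Lambda)=\#\{(\lambda,\mu,\nu)\in\Lambda^3:\mu+\nu=2\lambda\},\qquad
\mathcal E(\Lambda)=\#\{(\lambda_i)\in\Lambda^4:\lambda_1+\lambda_2=\lambda_3+\lambda_4\}.
$$

Its uncertainty constant is
$$u(\Lambda)=\|F\|/n,\qquad\text{where } F=(\omega^{[\lambda,\mu]})_{\lambda,\mu\in\Lambda}.$$

The matrix $F/n$ is the restriction to $\Lambda$ of the unitary symplectic Fourier transform. Thus $u\to0$ says that a function supported on $\Lambda$ has a vanishing share of its transform on $\Lambda$.

These statistics satisfy

$$
\mathcal P^2\le4S\mathcal E,\qquad u^4\le\mathcal E/n^3.\tag{5}
$$

The first bound follows from Cauchy–Schwarz, since doubling is at most four-to-one on $\mathbb Z_n^2$. For the second, Cauchy–Schwarz and Parseval give

$$
\operatorname{tr}F^4=\sum_{\Delta}|\Lambda\cap(\Lambda-\Delta)|\,\Big|\sum_{\lambda\in\Lambda}\omega^{[\Delta,\lambda]}\Big|^2\le \mathcal E^{1/2}(n^2\mathcal E)^{1/2}.
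$$

## III. State Evolution for Delay–Doppler Matrices

### A. Deterministic Signals

**Theorem 3 (Progression Criterion).** *The following are equivalent.*

1. *$\mathcal P(\Lambda)=o(n^2)$.*
2. *$\mathcal E(\Lambda)=o(n^3)$.*
3. *SE is valid for every $\sigma\ge0$, every bounded deterministic signal, and all coordinatewise denoisers that are polynomials in $r_j,\bar r_j$ with bounded degrees and coefficients.*

*If these conditions hold and $\|A\|$ is bounded in probability, SE is also valid for coordinatewise, uniformly Lipschitz denoisers that are bounded at the origin. If they fail, some bounded signal violates (4) at $t=0$.*

*Proof.* By (5), condition 2 implies condition 1. Appendix C shows that it implies condition 3 and the statement on Lipschitz denoisers.

Suppose that condition 2 fails. Along a subsequence, Lemma 10 gives a set $\Lambda_0\subset\Lambda$ with $\mathcal P(\Lambda_0)\ge n^2/C$ that lies in a *quadrant*, meaning a product of two of the intervals $[0,n/2)$ and $[n/2,n)$. In a quadrant, $\mu+\nu=2\lambda$ holds modulo $n$ only if it holds over the integers.

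Give every preamble the channel
$$h_{(k,l)}=e^{\pi ikl/n}\,\mathbf 1\{(k,l)\in\Lambda_0\},$$
and put $e=r^0-x_0$. The other preambles and the noise contribute nothing to $\mathbb Ee_{g,\lambda}^2$, by circular symmetry. Wick's formula therefore gives

$$
\mathbb Ee_{g,\lambda}^2=n^{-2}\sum_{\mu,\nu}h_\mu h_\nu\operatorname{tr}(T_\lambda^{\mathsf H}T_\mu T_\lambda^{\mathsf H}T_\nu).
$$

For $\lambda\in\Lambda_0$, the nonzero terms have $\mu=\lambda+\Delta$ and $\nu=\lambda-\Delta$. By (1), the trace is $n\omega^{-\Delta_1\Delta_2}$. On the other hand, $h_\mu h_\nu=h_\lambda^2\omega^{\Delta_1\Delta_2}$. The phases cancel, so

$$
\frac1N\sum_j\mathbb E\big[\bar x_{0,j}^2(r^0_j-x_{0,j})^2\big]=\frac{\mathcal P(\Lambda_0)}{nS}\ge\frac1C.\tag{6}
$$

SE predicts zero for this average. The average has a bounded second moment by Appendix B, so it cannot converge to zero in probability. Hence conditions 1 and 3 both fail. ∎

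The scalar recursion in [4] rests on the effective noise being proper. Identity (6) shows that each progression adds to the excess of radial over tangential noise variance.

### B. Signals with Random Phases

Now let $x_{0,j}=a_j\zeta_j$, where the amplitudes $a_j\ge0$ are deterministic and bounded, and the $\zeta_j$ are i.i.d. uniform on the unit circle. Conditionally on the support, this includes the signal model of [4].

**Definition 4 (Group-Scaled Denoisers).** Partition the coordinates into $o(N)$ blocks $B$. A *group-scaled* denoiser has the form

$$
\eta(r)_B=\kappa_B\big(\|h(r)_B\|/\sqrt{|B|}\big)\,h(r)_B.
$$

Here $h$ is coordinatewise, uniformly Lipschitz, and *equivariant*, meaning that $h_j(e^{i\phi}r)=e^{i\phi}h_j(r)$. The functions $\kappa_B$ take values in $[0,1]$, and the maps $s\mapsto s\kappa_B(s)$ are uniformly Lipschitz.

The assumptions on $\kappa_B$ give

$$
s\,|\kappa_B(s)-\kappa_B(s')|\le C|s-s'|,\tag{7}
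$$

so $\eta$ is uniformly Lipschitz. Taking one block and $\kappa=1$ gives all coordinatewise equivariant Lipschitz denoisers. The SGL denoiser belongs to the class when $S\to\infty$. By equivariance, the parameters (3) depend on the signal only through its amplitudes.

**Theorem 5 (Uncertainty Criterion).** *SE is valid for every $\sigma\ge0$, every bounded random-phase signal, and all group-scaled denoisers if and only if $u(\Lambda)\to0$. In that case,*
$$N^{-1}\|x^{t+1}-x_0\|^2-\delta(\tau_{t+1}^2-\sigma^2)\xrightarrow{\ \mathrm P\ }0.$$

*Moreover, take $a_j=1$, $\sigma=0$, and the optimal linear denoiser $\eta^0(r)=r/(1+c)$. Then, for every $n$ and $\Lambda$,*

$$
\frac1N\mathbb E\|r^1-x_0\|^2=\tau_1^2+\frac1{(1+c)^2}\left(\frac{G\operatorname{tr}F^4}{Sn^3}+\frac{\mathcal E_\omega}{Sn^2}\right),\tag{8}
$$

*where $\mathcal E_\omega=\sum_\Delta\big|\sum_{\lambda\in\Lambda\cap(\Lambda-\Delta)}\omega^{[\lambda,\Delta]}\big|^2$.*

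*Proof.* Sufficiency is proved in Appendix D. We prove (8) and deduce necessity.

In this instance, $b_1=c/(1+c)$, $\tau_1^2=c^2/(1+c)$, and

$$
r^1-x_0=-(1+c)^{-1}\big[M^2-2(1+c)M+(1+c)I\big]x_0.
$$

Averaging over the phases expresses the left side of (8) through the moments $m_k=N^{-1}\mathbb E\operatorname{tr}M^k$, $k\le4$. The third and fourth moments enter as $m_4-4(1+c)m_3$.

Wick's formula, (11) below, writes $m_k$ as a sum over permutations of $k$ letters. The non-crossing permutations give
$$1,\qquad 1+c,\qquad 1+3c+c^2,\qquad 1+6c+6c^2+c^3$$
for $k=1,\dots,4$, and substituting these values yields $\tau_1^2$.

For $k=3$, the only other permutation is the reversed cycle; call its contribution $D$. For $k=4$, there are ten others.

- Four are reversed 3-cycles with a fixed point. The fixed point identifies two consecutive indices, so each contributes $D$.
- Four are 4-cycles with exactly one step $i\mapsto i+1$. That step leaves one index free, so each contributes $cD$.
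- The cycle $(1432)$ leaves two preamble indices free. Its word is the commutator of $T_{\lambda_2}T_{\lambda_4}^{\mathsf H}$ and $T_{\lambda_1}T_{\lambda_3}^{\mathsf H}$, with phase $\omega^{\pm[\lambda_1-\lambda_3,\lambda_2-\lambda_4]}$. It contributes $G\operatorname{tr}F^4/(Sn^3)$.
- The pairing $(13)(24)$ leaves one preamble index free and forces $\lambda_2-\lambda_1=\lambda_3-\lambda_4=\Delta$. Its phase is $\omega^{\pm[\lambda_1-\lambda_4,\Delta]}$, so it contributes $\mathcal E_\omega/(Sn^2)$.

The term $D$ cancels in $m_4-4(1+c)m_3$, which proves (8).

Since $S\le cn$, the excess in (8) is at least $u^4/(c(1+c)^2)$. The second moment of $N^{-1}\|r^1-x_0\|^2$ is bounded, by Appendix B. Thus (4) forces $u\to0$. ∎

**Remark 6.** Retuning the Onsager coefficient does not repair (8). Replacing $b_1$ by $b$ gives $N^{-1}\mathbb E\langle r^1,x_0\rangle=1+b-b_1$, so any other value biases the effective observation.

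## IV. Complex Sparse Group LASSO

The SGL denoiser of [4] is

$$
\eta(r)_g=\Big(1-\frac{\alpha_2\tau\sqrt S}{\|\mathrm{st}(r_g)\|}\Big)_+\mathrm{st}(r_g),\qquad
\mathrm{st}(r)_j=\Big(1-\frac{\alpha_1\tau}{|r_j|}\Big)_+r_j,
$$

where $\tau$ is the current SE noise level. We scale the group threshold by $\sqrt S$ so that it can reject a group of pure noise.

Suppose that $S\to\infty$ and $\alpha_2^2>\mathbb E(|Z|-\alpha_1)_+^2$. SE replaces an idle group of $r^0$ by $\tau_0Z$. By the law of large numbers, it then predicts a vanishing false-alarm probability and a vanishing normalized error on that group. The next theorem refutes both predictions for every such choice of thresholds.

**Theorem 7 (False-Alarm Floor).** *Let $\Lambda=\{0,\dots,L_1-1\}\times\{0,\dots,L_2-1\}$, with $S\le n/6$ and $G\ge2$. Let $x_0$ equal one on $\lfloor G/2\rfloor$ groups and zero on the others, and put $\varrho=\|x_0\|^2/n\ge c/3$. For all $\alpha_1,\alpha_2\ge0$, every idle group $g$ of the first SGL estimate satisfies*

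$$
\mathbb P\big(\|x^1_g\|^2\ge S\tau_0^2\big)\ge\frac18\exp\!\Big(-32(1+\alpha_1+\alpha_2)^2\big(1+\sigma^2/\varrho\big)\Big).
$$

*Proof.* Let $H=\sum_{\lambda\in\Lambda}T_\lambda$. Then $y=Hq+w$, where $q\sim\mathcal{CN}(0,(\varrho/S)I_n)$ is the sum of the active preambles.

For an idle group, the average of its effective observations is
$$\bar r=S^{-1}\sum_\lambda r^0_{g,\lambda}=S^{-1}p_g^{\mathsf H}H^{\mathsf H}y.$$
Given $y$, it is circular Gaussian with variance $V=\|H^{\mathsf H}y\|^2/(nS^2)$.

By (1),

$$
H^{\mathsf H}H=\sum_\Delta\Big(\sum_{(k,l)\in\Lambda\cap(\Lambda-\Delta)}\omega^{-l\Delta_1}\Big)T_\Delta .
$$

Here $|l\Delta_1|<S\le n/6$, so each inner summand has real part at least $1/2$. Also, $\mathcal E\ge S^4/|\Lambda-\Lambda|\ge S^3/4$. Therefore
$$\|H^{\mathsf H}H\|_2^2\ge n\mathcal E/4\ge nS^3/16,$$
and hence $\mathbb EV\ge\varrho/16$.

Since $V$ is a positive quadratic form in circular Gaussians, $\mathbb EV^2\le2(\mathbb EV)^2$. The Paley–Zygmund inequality gives $\mathbb P(V\ge\varrho/32)\ge1/8$. It follows that
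$$\mathbb P(|\bar r|\ge s)\ge\tfrac18e^{-32s^2/\varrho}.$$

Finally, $\|x^1_g\|/\sqrt S\ge|\bar r|-(\alpha_1+\alpha_2)\tau_0$. Take $s=(1+\alpha_1+\alpha_2)\tau_0$ and use $\tau_0^2=\sigma^2+\varrho$. ∎

Consider the regime $S\to\infty$ with $S/n\to0$. By Theorem 3, every coordinatewise statistic (4) of $r^0$ is predicted correctly for this signal. By Theorem 5, the SGL is predicted correctly once the phases are randomized. The failure thus requires both a non-separable denoiser and coherent channels.

## V. Examples

**Rectangular Windows:** Let $\theta=S/n$ be the spread factor. Counting pairs of equal parity gives $S^2/4\le\mathcal P\le S^2$.

If $\theta\le1/6$, every entry of $F$ has real part at least $1/2$, so $\theta/2\le u\le\theta$. If $\theta>1/6$, a sub-rectangle of size between $n/12$ and $n/6$ gives $u\ge1/24$ for large $n$. Both criteria are therefore equivalent to $\theta\to0$.

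For $\theta\le1/6$, the defect (6) with $\Lambda_0=\Lambda$ is at least $\theta/4$. The excess in (8) lies between $c\theta^2/(16(1+c)^2)$ and $\theta^2/(1+c)$.

**A Parabola:** Let $n$ be an odd prime and $\Lambda=\{(k,k^2):k\in\mathbb Z_n\}$. All progressions are trivial, so $\mathcal P=n$. Both criteria hold for every fixed $G$. In particular, two preambles reproduce SE at $\delta=1/2$ for all the denoisers in condition 3 of Theorem 3 and in Theorem 5.

**A Comb:** Let $n=\nu^2$, $G=1$, and
$$\Lambda=\{0,\dots,2\nu-1\}\times\{0,\nu,\dots,(\nu-1)\nu\},$$
so that $\delta=1/2$. Up to a permutation of its columns, $F$ is a tensor product of two repeated Fourier matrices, each of norm $\sqrt{2\nu}$. Hence $u=2/\nu\to0$, whereas $\mathcal P\ge S^2/2$.

With this single preamble, SE is valid for random phases and invalid for some deterministic signal. By Lemma 12, the mean spectral moments of $M$ are asymptotically those of the i.i.d. ensemble. The limiting spectrum therefore does not detect this failure.

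## VI. Conclusion

For shifts of Gaussian preambles, the validity of complex SE is decided by arithmetic properties of the pattern. Progressions govern deterministic signals with coordinatewise polynomial denoisers. An uncertainty principle governs random-phase signals with group-scaled denoisers. On rectangular OTFS windows, the non-separable theorem of [4] cannot be extended to all deterministic signals, even when the spread factor vanishes.

Three questions remain. We have not removed the norm hypothesis from the Lipschitz part of Theorem 3. We do not have an exact criterion for the SGL with deterministic signals on general patterns. Deterministic preambles, such as the Zadoff–Chu sequences used in [5], lie outside this analysis.

## Appendix: Detailed Proofs

Appendix A collects the combinatorial estimates, and Appendix B uses them to compare $A$ with the i.i.d. ensemble. Appendices C and D prove the positive parts of Theorems 3 and 5.

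### A. Estimates on Patterns

We use three standard results, all found in [13]. The sets below are finite subsets of an abelian group.

- **Balog–Szemerédi–Gowers (BSG).** Let $\kappa\ge1$. Suppose that at least $|X||Y|/\kappa$ pairs in $X\times Y$ have their sum in a set of size at most $\kappa\sqrt{|X||Y|}$. Then there are $X'\subset X$ and $Y'\subset Y$, each of relative size at least $1/(C\kappa)$, with $|X'+Y'|\le C\kappa^C\sqrt{|X||Y|}$.
- **Plünnecke.** If $|X+Y|\le\kappa|Y|$, then for each $m$ some nonempty $W\subset Y$ satisfies $|W+mX|\le\kappa^m|W|$. Here $mX$ is the $m$-fold sumset.
- **Triangle removal.** For each $\varepsilon>0$ there is $\gamma>0$ such that a graph with $v$ vertices and fewer than $\gamma v^3$ triangles can be made triangle-free by deleting at most $\varepsilon v^2$ edges.

We write $2\cdot X=\{2x:x\in X\}$. The next lemma is related to the commutation-graph uncertainty relations of [14]. Such bounds are also combined with BSG in stabilizer testing [15].

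**Lemma 8 (Commutation Bound).** *If unitaries $U_a$ satisfy $U_a^{\mathsf H}U_b=\Phi_{ab}U_bU_a^{\mathsf H}$, then*
$$\Big\|\sum_av_aU_a\Big\|^2\le\|\Phi\|\,\|v\|^2.$$
*In particular, $\|H(v)\|^2\le\|F\|\,\|v\|^2$.*

*Proof.* Let $X=\sum_av_aU_a$, and let $R$ be the block row $(v_aU_a)_a$. Then $X^{\mathsf H}X=R(\Phi^{\mathsf T}\otimes I)R^{\mathsf H}$ and $RR^{\mathsf H}=\|v\|^2I$. ∎

**Lemma 9 (Twisted Sums).** *Let $f_1,f_2,f_3$ be bounded by one. Suppose that $f_3\equiv1$, or that $f_3$ is supported on at most $S$ points. For either choice of each sign,*

$$
\Big|\sum_{a,b\in\Lambda}f_1(a)f_2(b)f_3(a\pm b)\,\omega^{\pm[a,b]}\Big|\le CS^2\big(\|F\|/S\big)^{1/C},
$$

*where $C\ge1$ is absolute.*

*Proof.* If $f_3\equiv1$, the sum is at most $S\|F\|$. Otherwise, after reflecting $b$ and conjugating if necessary, both signs are positive and $b$ ranges over $\Lambda'=\pm\Lambda$. Extend $f_2$ by zero, and write the modulus of the sum as $\varepsilon S^2>0$.

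On $\ell^2(\mathbb Z_n^2)$, define unitaries by $(U_af)(s)=\omega^{[a,s]}f(s-a)$. They satisfy $U_a^{\mathsf H}U_b=\omega^{-2[a,b]}U_bU_a^{\mathsf H}$, and our sum equals $\sum_af_1(a)\langle U_af_2,\bar f_3\rangle$. Hence the set
$$X=\{a\in\Lambda:|\langle U_af_2,\bar f_3\rangle|\ge\varepsilon S/2\}$$
has at least $\varepsilon S/2$ elements.

For each $a\in X$, at least $\varepsilon S/2$ points $b\in\Lambda'$ have $a+b\in\operatorname{supp}f_3$. BSG and Plünnecke's inequality give $X'\subset X$ and a nonempty $W\subset\Lambda'$ such that
$$|X'|\ge\varepsilon^2S/C,\qquad |W'|\le C\varepsilon^{-C}|W|,\qquad\text{where }W'=W+X'+X'.$$

Let $F'=(\omega^{2[a,b]})_{a,b\in X'}$. Apply Lemma 8 with unimodular coefficients that align the inner products above. This gives $|X'|\varepsilon S/2\le S\sqrt{\|F'\||X'|}$, that is,
$$\|F'\|\ge\varepsilon^2|X'|/4.$$

For an upper bound, take $v$ supported on $X'$ and put $\hat v(s)=\sum_av_a\omega^{[s,a]}$. On any translate $z-\Lambda'$, the sum of $|\hat v|^2$ is at most $\|F\|^2\|v\|^2$. Every point of $2\cdot X'$ belongs to $z-\Lambda'$ for at least $|W|$ values $z\in W'$. Therefore

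$$
\|F'v\|^2\le4\sum_{s\in2\cdot X'}|\hat v(s)|^2\le4\frac{|W'|}{|W|}\|F\|^2\|v\|^2 .
$$

The two bounds give $\|F\|\ge\varepsilon^CS/C$. ∎

The next proof is the Ruzsa–Szemerédi argument for Roth's theorem, applied to a set of small doubling.

**Lemma 10 (Energy Produces Progressions).** *If $\mathcal E(\Lambda)\ge\varepsilon n^3$, then some $\Lambda_0\subset\Lambda$ contained in a quadrant has $\mathcal P(\Lambda_0)\ge n^2/C$. The constant depends on $\varepsilon$ and on an upper bound for $c$.*

*Proof.* We have $n/C\le S\le Cn$. There are at most $Cn$ sums with at least $\mathcal E/(2S^2)$ representations, and they account for at least $\mathcal E/(2S)$ pairs. BSG and Plünnecke's inequality give a subset of size at least $n/C$ whose threefold sumset has size at most $Cn$. Let $\Lambda_0$ be its largest intersection with a quadrant.

Form a tripartite graph on disjoint copies of $\Lambda_0$, $\Lambda_0+\Lambda_0$, and $\Lambda_0+\Lambda_0+\Lambda_0$. For $x,y,z$ in the respective parts, join
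- $x$ to $y$ if $y-x\in\Lambda_0$;
- $y$ to $z$ if $z-y\in\Lambda_0$;
- $x$ to $z$ if $z-x\in2\cdot\Lambda_0$.

Each edge lies in at most four of the $|\Lambda_0|^2$ triangles $(x,x+b,x+2b)$ with $x,b\in\Lambda_0$. By triangle removal, the graph has at least $n^3/C$ triangles. A triangle is determined by $x$ and by the endpoints $y-x$ and $z-y$ of a progression in $\Lambda_0$. Thus $|\Lambda_0|\mathcal P(\Lambda_0)\ge n^3/C$. ∎

### B. Comparison with the I.I.D. Ensemble

**Definition 11 (Diagrams).** A *diagram* is a fixed connected directed multigraph, loops allowed, with vertex set $V$ and $m$ edges $e=(e^-,e^+)$. It carries deterministic weights $\varphi_v:[N]\to\mathbb C$ bounded by one. Its value is

$$
\frac1N\sum_{j\in[N]^V}\chi(j)\prod_{v\in V}\varphi_v(j_v)\ \mathbb E\prod_eM_{j_{e^-},\,j_{e^+}}.\tag{9}
$$

For a *plain* diagram, $\chi=1$. For a *phased* diagram,
$$\chi(j)=\mathbb E\prod_v\zeta_{j_v}^{q_v}(\zeta'_{j_v})^{q'_v},$$
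where $\zeta,\zeta'$ are independent vectors of uniform phases and the integer exponents satisfy $q_v+q'_v=\mathrm{indeg}(v)-\mathrm{outdeg}(v)$.

Diagrams arise from the following form of (2), whose last term is absent at $t=0$:

$$
r^t=x^t+M(x_0-x^t)+A^{\mathsf H}w+b_t(r^{t-1}-x^{t-1}).\tag{10}
$$

Call a vector *polynomial* if it is built from the all-ones vector, $x_0$, and $A^{\mathsf H}w$ by a fixed number of operations. The allowed operations are addition, coordinatewise multiplication, conjugation, and multiplication by $M$ or by a bounded deterministic diagonal matrix. We also allow a second signal and noise $x_0',w'$. An *observable* is the coordinate average of such a vector.

Expanding an observable gives a finite sum of trees. Averaging over the noise adds edges, since $A^{\mathsf H}w$ has conditional covariance $\sigma^2M$. For deterministic signals, the mean of an observable is thus a bounded linear combination of plain diagram values.

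For random phases, give charge one to the signals and to $A^{\mathsf H}w$, $A^{\mathsf H}w'$. Charges add under multiplication and change sign under conjugation. Equivariant polynomial denoisers preserve charge one, and we apply $M$ only to vectors of charge one. Observables of charge zero then expand into phased diagrams. Those of nonzero charge have mean zero, by a common rotation of the signals and noises.

**Lemma 12 (Diagram Comparison).** *For every pattern, each diagram has bounded value. Its value differs by $o(1)$ from the value for an i.i.d. matrix, uniformly in the weights, in either of these cases:*

1. *the diagram is plain and $\mathcal E=o(n^3)$;*
2. *the diagram is phased and $u\to0$.*

In particular, all moments of observables are bounded, and $\mathbb E\operatorname{tr}M^k\le C_kN$.

*Proof.* **Step 1: Counting.** Write $j_v=(g_v,\lambda_v)$. Wick's formula expresses the expectation in (9) as a sum over permutations $\pi$ of the edges:

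$$
n^{-m}\sum_\pi\ \prod_e\mathbf 1\{g_{e^+}=g_{\pi(e)^-}\}\prod_{\text{cycles }\gamma\text{ of }\pi}\operatorname{tr}\prod_{e\in\gamma}T_{\lambda_{e^-}}^{\mathsf H}T_{\lambda_{e^+}}.\tag{11}
$$

Fix $\pi$ with $|\pi|$ cycles, and put $d=m+1-|\pi|$. By (1), a nonzero term must satisfy

$$
\sum_{e\in\gamma}(\lambda_{e^+}-\lambda_{e^-})=0\quad\text{for each cycle }\gamma,\tag{12}
$$

and it then has modulus $n^{1-d}$. The contribution of $\pi$ to (9) is therefore a sum of bounded terms, normalized by a quantity of order $N^d$.

Let $K\subset\mathbb Q^V$ be the rational solution space of (12). Let $K_0\subset K$ be defined by the equations $\lambda_{e^+}=\lambda_{\pi(e)^-}$, and put $d_0=\dim K_0$. The preamble indices have $G^{d_0}$ admissible assignments.

The edge differences obey $|\pi|$ independent equations. Since the graph is connected, they determine $\lambda$ up to a constant. Hence $\dim K\le d$.

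Multiplication by a nonzero integer $a$ on $\mathbb Z_n^2$ is at most $a^2$-to-one. Consequently, in any fixed integer linear system, fixing coordinates that parametrize the rational solution space leaves at most $C$ solutions modulo $n$. Our sum thus has at most
$$CG^{d_0}S^{\dim K}\le CN^{\dim K}$$
terms. This proves boundedness, and it allows us to discard every $\pi$ with $\dim K<d$.

**Step 2: Leading permutations.** Suppose that $\dim K=d$. Then every rational vector of edge differences satisfying (12) comes from a point of $K$. An integer difference vector comes from an integer point, by summation along a spanning tree.

The equations (12) involve disjoint sets of differences with unit coefficients. Every solution modulo $n$ therefore lifts to an integer solution. It follows that *every integer linear relation valid on $K$ is valid for all solutions modulo $n$*.

If $d_0=d$, then $K=K_0$. All solutions satisfy $j_{e^+}=j_{\pi(e)^-}$, and every trace equals $n$. The contribution is exactly the i.i.d. contribution.

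Assume from now on that $d_0<d$. The i.i.d. contribution is $O(1/N)$, so we must show that ours vanishes.

Let $\ell_v$ be the coordinate function of $v$ on $K$, and merge vertices with equal $\ell_v$. Merged vertices have the same shift in every solution. They also have the same preamble, because $K_0\subset K$. Call the merged graph $\Gamma$.

A coincidence of indices between distinct vertices of $\Gamma$ lowers the rational dimension. Such *exceptional* solutions number at most $CG^{d_0}S^{d-1}\le CN^{d-1}$.

**Step 3: Unbalanced graphs.** Suppose that some vertex of $\Gamma$ has different in-degree and out-degree. For a phased diagram, $\chi$ vanishes on all non-exceptional solutions, and we are done.

For a plain diagram, summing (12) over the cycles gives a nontrivial relation among the distinct $\ell_v$. Choose a minimal relation $\sum_{i=0}^sa_i\ell_i=0$ with nonzero integer coefficients. Each $\ell_i$ equals one at the all-ones vector, so two distinct forms cannot be proportional. Thus $s\ge2$.

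Extend $\ell_1,\dots,\ell_s$ to a basis of coordinate functions on $K$. Fixing the other $d-s$ basis coordinates and $\ell_3,\dots,\ell_s$ leaves an equation
$$a_0\lambda_0+a_1\lambda_1+a_2\lambda_2=b.$$

This equation has at most $C\sqrt{S\mathcal E}$ solutions in $\Lambda^3$. Indeed, Cauchy–Schwarz in $\lambda_2$ reduces the claim to a bound $C\mathcal E$ on the number of solutions of $a_0(\lambda_0-\lambda_0')=a_1(\lambda_1-\lambda_1')$. A second application reduces it to the equations $a_i(\lambda-\lambda'-\mu+\mu')=0$, each of which has at most $a_i^2\mathcal E$ solutions.

Since $\mathcal E\le S^3$ and $d_0\le d-1$, the normalized count is at most

$$
CG^{-1}(\mathcal E/S^3)^{1/2}\le C(\mathcal E/N^3)^{1/3}=o(1).
$$

**Step 4: Balanced graphs.** Now $\Gamma$ has an Euler circuit. Both cases of the lemma give $u\to0$, by (5). The factor $\chi$ is constant on non-exceptional solutions, so we may replace it by that constant. Fix the preamble indices.

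Number the edges along the circuit, and let $\mu_i$ be the shift at the tail of edge $i$. Then (12) becomes
$$\sum_{i\in\gamma}(\mu_{i+1}-\mu_i)=0.$$
The space $K$ embeds in the rational solution space of this system, whose dimension is at most $d$. The two spaces therefore coincide. By Step 2, applied to a directed $m$-cycle, their solutions modulo $n$ correspond as well. We must bound

$$
\sum_{\mu\in\Lambda^m}\ \prod_if_i(\mu_i)\prod_\gamma\frac1n\operatorname{tr}\prod_{i\in\gamma}T_{\mu_i}^{\mathsf H}T_{\mu_{i+1}},\qquad |f_i|\le1.\tag{13}
$$

Form a ribbon graph with one vertex for each trace. Its half-edges are the letters of that trace in cyclic order, and edge $i$ joins the two occurrences of $\mu_i$. This graph is connected, and the constraints say that $\mu$ is a circulation on it.

Its faces come in two types. The corners between $T_{\mu_i}^{\mathsf H}$ and $T_{\mu_{i+1}}$ form a single face. The remaining corners form one face for each cycle of $i\mapsto\pi(i)-1$. There are $d_0$ such cycles, because $K_0$ is given by $\mu_{i+1}=\mu_{\pi(i)}$.

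Contract a spanning tree. This preserves the $d_0+1$ faces and leaves one vertex with $d$ loops. A non-crossing arrangement of $d$ loops has $d+1$ faces. Since $d_0<d$, two loops $a,b$ cross.

Contraction also preserves the phase in (13). On a circulation, every word is a multiple of the identity, and two words merge by $(XT_\mu)(T_\mu^{\mathsf H}Y)=XY$. By (1), the final word equals the product of $\omega^{\pm[\mu_i,\mu_{i'}]}$ over crossing pairs of loops.

Fix the values on the other $d-2$ loops, in at most $S^{d-2}$ ways. The value on a tree edge is a signed sum of the values on those loops whose fundamental cycles contain it. The fundamental cycles of $a$ and $b$ share at most a tree path, along which their relative orientation is constant. Every tree value is therefore constant, or is an injective affine function of $\mu_a$, of $\mu_b$, or of one fixed combination $\mu_a\pm\mu_b$.

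The remaining sum has the form in Lemma 9. If there is a shared edge, the requirement that its value belong to $\Lambda$ restricts $f_3$ to at most $S$ points. Summing over the preamble indices, the normalized contribution is at most

$$
CG^{-1}(\|F\|/S)^{1/C}\le C(\|F\|/N)^{1/C}=o(1).\qquad∎
$$

### C. Polynomial Denoisers and Proof of Theorem 3

We use the following form of SE for i.i.d. matrices. It is the two-column case of [4], obtained there from the real theorem of [3].

*Run (2) with the same i.i.d. matrix on two bounded deterministic signals, with independent noises. Use coordinatewise denoisers that are bounded at the origin and have bounded first and second derivatives. Then averages of bounded, uniformly Lipschitz functions $\psi_j(r^t_j,r'^t_j)$ are asymptotic in probability to their Gaussian predictions. The noise variances are given by (3). The cross-covariance starts at $\langle x_0,x_0'\rangle/n$ and is updated to $1/n$ times the expected inner product of the two denoising errors.*

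The limits assumed in [3], [4] exist along subsequences, by compactness. For these smooth denoisers, empirical and deterministic Onsager coefficients are asymptotically equal. They can be interchanged because the i.i.d. matrix has bounded norm with high probability.

Call an array of functions *tame* if its members share a polynomial growth bound and are equicontinuous on compact sets.

**Lemma 13 (Polynomial State Evolution).** *Let the denoisers be coordinatewise polynomials with bounded degrees and coefficients.*

1. *If the signal is bounded and deterministic and $\mathcal E=o(n^3)$, then (4) holds for tame arrays, both in probability and in expectation.*
2. *Suppose that the signal has random phases, the denoisers are equivariant, and $u\to0$. Run a second copy with the same matrix and amplitudes, and with independent phases and noise. For tame arrays,*

$$
\frac1N\sum_j\Big(\mathbb E\psi_j(x_{0,j},r^t_j,x'_{0,j},r'^t_j)-\mathbb E\psi_j(x_{0,j},x_{0,j}+\tau_tZ,x'_{0,j},x'_{0,j}+\tau_tZ')\Big)\to0,\tag{14}
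$$

*where $Z$ and $Z'$ are independent.*

*Proof.* **The i.i.d. ensemble.** Multiply each denoiser by a smooth radial cutoff at radius $R$. The resulting Lipschitz constant grows at most polynomially in $R$. By the moment bounds of Lemma 12, the normalized $L^2$ error of this truncation along the polynomial iterates is $O(R^{-k})$ for every $k$. The same holds for Gaussian inputs.

Induction in (3) and (10), on the event $\|A\|\le C$, shows that the two sets of parameters and the two runs also differ by $O(R^{-k})$ for every $k$. Apply the quoted theorem to the truncated run and let $R\to\infty$. The moment bounds then extend the conclusion to means of polynomial test arrays.

In the second setting, we first condition on the phases. The cross-covariance tends to zero by induction. Indeed, if it vanishes at one step, its next value is asymptotic to $n^{-1}\sum_j\zeta_j\bar\zeta'_j\beta_j$ with bounded deterministic $\beta_j$. The law of large numbers applies. Averaging over the phases gives (14) for polynomial test arrays.

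**Transfer.** Lemma 12 transfers these means to the delay–Doppler ensemble.

In the first setting, we also need concentration of an observable $\Phi$. Put $\xi=\sqrt n\,(p_1,\dots,p_G)$. Lemma 8 and Cauchy–Schwarz give
$$\|(dA)v\|\le\sqrt u\,\|v\|\,\|d\xi\|.$$

Differentiating one occurrence of $A$ in a tree of $\Phi$ produces $N^{-1}\langle(dA)v,f\rangle$ or its conjugate. Here $v$ is a polynomial vector, and $f$ is either $w$ or $Av'$ for another polynomial vector $v'$. Differentiating one occurrence of $w$ produces $N^{-1}\langle dw,Av\rangle$ or its conjugate.

By Lemma 12, the fourth moments of $\|v\|$, $\|Av\|$, and $\|f\|$ are $O(N^2)$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Phi=O(u+1/N)$, which vanishes by (5).

**Tame arrays.** Restrict the coordinate average to any deterministic set of indices. The resulting measure has asymptotically the same moments as its SE counterpart, which is uniformly sub-Gaussian. The method of moments, applied along subsequences, gives the conclusion for any one continuous test function of polynomial growth on that set.

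By Arzelà–Ascoli, a tame array can be approximated by an array with finitely many distinct members, with error at most $\varepsilon(1+|v|)^k$ for a fixed $k$. The moment bounds finish the proof. ∎

Part 1 proves condition 3 of Theorem 3. For Lipschitz denoisers, we use the following approximation.

Fix a finite horizon, and choose an interval $[\tau_-,\tau_+]\subset(0,\infty)$ that contains the relevant $\tau_t$ with a fixed margin for large $n$. For bounded $x$ and $\tau$ in this interval, the densities of $\mathcal{CN}(x,\tau^2)$ are dominated by a multiple of the density of $\mathcal{CN}(0,2\tau_+^2)$.

Uniformly Lipschitz functions that are bounded at the origin form a precompact set in $L^2$ of this Gaussian law, and polynomials are dense. For every $\varepsilon>0$, we can therefore choose $\tilde\eta^t_j$ from a finite list of polynomials so that

$$
\mathbb E|\eta^t_j(x+\tau Z)-\tilde\eta^t_j(x+\tau Z)|^2\le\varepsilon^2\tag{15}
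$$

uniformly over these $x$ and $\tau$. If $\eta^t_j$ is equivariant, averaging $e^{-i\phi}\tilde\eta^t_j(e^{i\phi}r)$ over $\phi$ makes the approximation equivariant. This averaging is a contraction in the dominating $L^2$ space.

Induction in (3), using only the Lipschitz constant of $\eta^t$, gives
$$|\tau_t-\tilde\tau_t|+|b_t-\tilde b_t|\le C\varepsilon.$$
Lemma 13 and (15) give

$$
\limsup_nN^{-1}\mathbb E\|\eta^t(\tilde r^t)-\tilde\eta^t(\tilde r^t)\|^2\le\varepsilon^2,\tag{16}
$$

where tildes denote the polynomial run. On the event $\|A\|\le R$, recursion (10) shows that the normalized $L^2$ distance between the runs has limit superior at most $C_R\varepsilon$. Letting $\varepsilon\to0$ and then $R\to\infty$ completes the proof of Theorem 3. ∎

### D. Proof of Theorem 5

Assume random phases and $u\to0$, and write $\|v\|_*^2=N^{-1}\mathbb E\|v\|^2$. The following lemma takes the place of a bound on $\|A\|$.

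**Lemma 14 (Conditional Fluctuations).** *Let the denoisers be uniformly Lipschitz and commute with a global phase rotation. Let $\Psi\in\mathbb C^N$ be a uniformly Lipschitz function of $(x_0,r^t)$. For any matrix $Q$ determined by $A$,*

$$
\mathbb E\big\|Q(\Psi-\mathbb E[\Psi\mid A])\big\|^2\le C\sqrt N\,\big(\mathbb E\|Q\|_4^4\big)^{1/2}.
$$

*In particular, $\|x^t\|_*$, $\|r^t\|_*$, and $\|M^2x^t\|_*$ are bounded.*

*Proof.* By mollification at fixed $n$, we may assume that the maps are smooth. Let $J$ be the real Jacobian of $\Psi$ with respect to the phase angles and $w$.

By (10), $J$ is a sum of boundedly many products of bounded length. The factors are $M$, $A^{\mathsf H}$, and matrices of bounded operator norm. Hölder's inequality for Schatten norms and the bounds $\mathbb E\operatorname{tr}M^k\le C_kN$ give $\mathbb E\|J\|_4^4\le CN$.

Conditionally on $A$, apply the Poincaré inequality for the product of circles and Gaussians. The left side is at most
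$$C\,\mathbb E\|QJ\|_2^2\le C\,\mathbb E\|Q\|_4^2\|J\|_4^2,$$
and Cauchy–Schwarz proves the inequality.

A common rotation of $x_0$ and $w$ rotates all iterates, so their conditional means are zero. Taking $Q=I$ and $Q=M^2$ gives the last assertion. ∎

**Stability.** Consider a run with group-scaled denoisers and a second run, marked by tildes, on the same data. Suppose that, over a fixed horizon, (16) holds and

$$
\limsup_n|b_t-\tilde b_t|\le C\varepsilon,\qquad
\limsup_n\big(\|\tilde x^t\|_*+\|\tilde r^t\|_*+\|M^2\tilde x^t\|_*\big)\le C,\tag{17}
$$

with $C$ independent of $\varepsilon$. For $e=x^t-\tilde x^t$, Lemma 14 and (17) give

$$
\|Me\|_*^2\le\|M^2e\|_*\|e\|_*\le C\|e\|_*
$$

for large $n$. Also,
$$\|x^{t+1}-\tilde x^{t+1}\|_*\le C\|r^t-\tilde r^t\|_*+\varepsilon+o(1).$$
Induction in (10) shows that the limit superior of the distance between the runs tends to zero with $\varepsilon$.

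**Coordinatewise denoisers.** Use the equivariant polynomials from (15). Lemma 13 gives (16) and bounds $\|\tilde x^t\|_*$ and $\|\tilde r^t\|_*$ asymptotically, uniformly in $\varepsilon$.

The quantity $\|M^2\tilde x^t\|_*^2$ is the mean of an observable of charge zero. By Lemma 12, it equals its i.i.d. value up to $o(1)$. In the i.i.d. ensemble, $\|A\|\le C$ outside an event of exponentially small probability, and the moment bounds control that event. This proves (17). By stability, (14) holds for Lipschitz coordinatewise denoisers and uniformly pseudo-Lipschitz test arrays.

Let $\psi_j$ be a uniformly Lipschitz test array. Put $\Psi_j=\psi_j(x_{0,j},r^t_j)$, and let $m_j$ be its SE mean. The two copies are independent given $A$, so (14) gives

$$
\big\|\mathbb E[\Psi\mid A]-m\big\|_*^2=\frac1N\sum_j\mathbb E(\Psi_j-m_j)\overline{(\Psi'_j-m_j)}\to0 .
$$

Given a partition into $o(N)$ blocks, let $Q$ project onto the vectors that are constant on each block. Then $\|Q\|_4^4=o(N)$, and Lemma 14 gives $\|Q(\Psi-m)\|_*\to0$. By Cauchy–Schwarz,

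$$
\frac1N\sum_B\mathbb E\Big|\sum_{j\in B}(\Psi_j-m_j)\Big|\to0.\tag{18}
$$

This extends to pseudo-Lipschitz arrays by a smooth cutoff at a large radius. The remainder is dominated by a pseudo-Lipschitz function with arbitrarily small SE mean, to which (14) applies. Taking a single block proves (4) for coordinatewise denoisers.

**Group-scaled denoisers.** Define a second run recursively by freezing the group factors:

$$
\tilde\eta^t(r)_B=\kappa^t_B(\tilde s_B)\,h^t(r)_B,\qquad
\tilde s_B^2=|B|^{-1}\mathbb E\|h^t(x_0+\tilde\tau_tZ)_B\|^2 .
$$

These denoisers are coordinatewise, equivariant, and uniformly Lipschitz. Put $s_B(r)=\|h^t(r)_B\|/\sqrt{|B|}$. By (7) and the inequality $|s-s'|^2\le|s^2-s'^2|$,

$$
\frac1N\|\eta^t(r)-\tilde\eta^t(r)\|^2\le\frac CN\sum_B|B|\,\big|s_B(r)^2-\tilde s_B^2\big| .
$$

For $r=x_0+\tilde\tau_tZ$, independence bounds the mean of the right side by $CN^{-1}\sum_B\sqrt{|B|}=o(1)$. Induction in (3) gives $\tau_t-\tilde\tau_t\to0$ and $b_t-\tilde b_t\to0$.

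For $r=\tilde r^t$, the mean of the right side tends to zero by (18), applied to $|h^t_j|^2$. Thus (16) holds with $\varepsilon=0$. Lemma 14 supplies the remaining bounds in (17), so stability gives
$$\|r^t-\tilde r^t\|_*+\|x^{t+1}-\tilde x^{t+1}\|_*\to0.$$

The frozen run satisfies (4), and hence so does the original run. Applying (4) to the frozen run with $\psi_j(x,r)=|\tilde\eta_j^t(r)-x|^2$ gives the mean-squared error formula. ∎

## References

[1] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[2] R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Inf. Inference*, 2020.

[3] C. Gerbelot and R. Berthier, "Graph-based approximate message passing iterations," *Inf. Inference*, 2023.

[4] V. T. Kunde, A. Mirri, J.-F. Chamberland, and E. Paolini, "Complex approximate message passing with non-separable denoising," arXiv:2604.21115, 2026.

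[5] A. Mirri, V. T. Kunde, E. Paolini, and J.-F. Chamberland, "Approximate message passing for multi-preamble detection in OTFS random access," arXiv:2509.03980, 2025.

[6] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," arXiv:2208.02753, 2022.

[7] M. Daniels, C. Gerbelot, F. Krzakala, and L. Zdeborová, "Multi-layer state evolution under random convolutional design," in *NeurIPS*, 2022.

[8] P. Salanevich, "Extreme singular values of random time-frequency structured matrices," arXiv:1902.01062, 2019.

[9] M. Lovig, T. Wang, and Z. Fan, "On universality of non-separable approximate message passing algorithms," preprint, 2025.

[10] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, 2015.

[11] T. Wang, X. Zhong, and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," *Ann. Appl. Probab.*, 2024.

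[12] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729, 2026.

[13] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

[14] C. de Gois, K. Hansenne, and O. Gühne, "Uncertainty relations from graph theory," *Phys. Rev. A*, 2023.

[15] S. Arunachalam and A. Dutt, "Polynomial-time tolerant testing stabilizer states," in *STOC*, 2025.
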